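# A limited-memory variable metric method with optimal complexity for convex functions with few stiff directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what a limited-memory method can gain from its stored vectors on convex functions that need not be quadratic or differentiable. Suppose that the function is $L$-smooth along the orthogonal complement of a fixed, unknown subspace of dimension $r$, and that its subgradient differences satisfy a global growth bound. We propose a variable metric method that stores $O(r)$ vectors and reaches accuracy $\varepsilon$ from distance $R$ in $O(1+\sqrt{LR^2/\varepsilon}+r\ln\Omega)$ evaluations, where $\Omega$ is polynomial in $1/\varepsilon$ and the problem constants. For $\mu$-strongly convex functions the count is $O((1+r+\sqrt{L/\mu})\ln\Omega)$. The dimension does not enter, and neither $L$ nor the subspace is an input. The matrix minimizes the violation of inequalities given by the stored difference vectors; this low-order convex problem is assumed to be solved exactly. The first bound extends to functions that are also mildly nonsmooth outside the subspace, and for small $\varepsilon$ it is optimal up to a constant factor. In the extended class, every method that works with linear combinations of $m$ stored vectors can be slower by a factor of order $r/m$.

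**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, variationally derived methods, oracle complexity, lower bounds

## 1 Introduction

We consider the problem
$$\min f(x):\ x\in\mathcal R^N,$$
where $f$ is convex and $N$ is large. One *evaluation* returns the value and a subgradient at one point. Given $x_0$ and a bound $R\ge|x_0-x^*|$ for some minimizer $x^*$, we look for $x$ with $f(x)-f^*\le\varepsilon$, where $f^*=f(x^*)$.

Limited-memory variable metric (VM) methods [6, 14] build a matrix $H$ from a multiple of $I$ and a few pairs of difference vectors
$$s=\xi_+-\xi,\qquad y=g_+-g,\qquad g\in\partial f(\xi),\quad g_+\in\partial f(\xi_+).$$
For a non-quadratic function, no symmetric matrix need satisfy all the equations $Hy=s$. Vlček and Lukšan [20] therefore minimize their violation $\operatorname{Tr}\,(HY-S)^TH^{-1}(HY-S)$, which is weighted by the unknown matrix itself. They also suggest that their corrected vectors help by carrying information from discarded iterations. However, their convergence theorem, like that of [14], gives a rate which does not improve when more vectors are stored.

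This leaves open what the memory can achieve at all. For quadratic functions, $r$ large eigenvalues cost the conjugate gradient method only $r$ extra iterations [1]. We show that $O(r)$ stored vectors have a similar effect on general convex functions. Suppose that all difference vectors satisfy
$$\operatorname{dist}(y,V)^2\le L\,s^Ty+\sigma^2,\qquad |y|^2\le\Lambda\,s^Ty+\Gamma^2 \tag{1.1}$$
for an unknown subspace $V$ of dimension $r$. The constants $\Lambda,\Gamma$ may be huge. We prove the following.

* With memory $m\ge10^4r$, the new method needs
$$O\Big(1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}+r\ln\Big(2+\frac{\Lambda R^2}{\varepsilon}+\frac{\Gamma R}{\varepsilon}\Big)\Big) \tag{1.2}$$
evaluations. Thus the costs of the accelerated gradient, subgradient and cutting-plane methods are added, and the last involves $r$ in place of $N$. For $\sigma=0$ and known strong convexity modulus $\mu>0$, the count is $1+r+\sqrt{L/\mu}$ times a logarithm (Theorem 6.1).
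* For $\Lambda=L$, $\Gamma\ge\sigma$ and $\Gamma R/\varepsilon$ at least a constant multiple of $r+1$, no deterministic method improves (1.2) by more than a constant factor, whatever its memory (Proposition 7.1).
* A method that forms linear combinations of only $m$ stored vectors can need $(r/m)\,\sigma^2R^2/\varepsilon^2$ evaluations up to a constant factor, with $\Gamma/\sigma$ polynomial in $r$ and $\sigma R/\varepsilon$ (Theorem 7.1). So such methods need memory of order $r$ to attain (1.2).

We keep two ideas of [20]: the matrix minimizes a violation weighted by itself, and discarded vectors leave cumulative information behind. We give up the equations $Hy=s$ and use inequalities instead.

Section 2 discusses (1.1) and earlier bounds. The matrix is derived in Section 3 and updated in Section 4. Section 5 states the algorithm, Section 6 bounds its complexity and Section 7 contains the lower bounds.

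We write $|\cdot|$ for the Euclidean norm, $|v|_H=(v^THv)^{1/2}$, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $[t]^+=\max[t,0]$. The letters $c,C$ and the symbol $O$ stand for absolute constants. Arithmetic is exact.

## 2 The problem class and earlier bounds

**Assumption 2.1.** *The function $f:\mathcal R^N\to\mathcal R$ is convex and has a minimizer $x^*$ with $|x^*-x_0|\le R$. For some $\mu\ge0$, the function $f-(\mu/2)|\cdot|^2$ is convex. Inequalities (1.1) hold for all points $\xi,\xi_+$ and all their subgradients, with $\dim V=r$.*

Two examples have $\sigma=0$.

1. Let $f(x)=f_1(x)+f_2(Ax)$, where $f_1$ is convex with an $L$-Lipschitz gradient, $f_2$ is convex and Lipschitz, and $A$ has $r$ rows. Take $V=\operatorname{range}A^T$. The gradient difference $y_1$ of $f_1$ satisfies $\operatorname{dist}(y,V)^2\le|y_1|^2\le Ls^Ty_1\le Ls^Ty$. The method sees only the sum $f$.
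2. Let $f$ be convex and twice continuously differentiable with $\nabla^2f(x)\preceq\bar G$ for all $x$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\bar G$, let $V$ be spanned by the first $r$ eigenvectors, and let $\Pi$ project onto $V^\perp$. Then $y=Gs$ with $0\preceq G\preceq\bar G$, so $|\Pi y|^2\le\|\Pi G\Pi\|\,s^TGs\le\lambda_{r+1}s^Ty$. Thus $L=\lambda_{r+1}$, $\Lambda=\lambda_1$, $\Gamma=0$.

The cases $r=0$ and $r=N$ are classical [17, 18, 19]; see [21] for recent dimension-dependent bounds with quadratic work per iteration. When all subgradients lie in an unknown subspace of low dimension, Gladin [10] obtains cutting-plane bounds in terms of that dimension. For a known block of $r$ nonsmooth variables, Gladin, Alkousa and Gasnikov [11] nest an accelerated method inside a cutting-plane method, so the two costs are multiplied.

Liu et al. [15] prove the bound $\min_r(r+\sqrt{\lambda_r/\mu})$, up to logarithms, for quadratic functions. Their extension to other functions needs a Lipschitz Hessian. Doikov, Stich and Jaggi [9] remove large eigenvalues without acceleration, using approximate Hessian eigenvectors and third-order assumptions. Bubeck and Lee [4] combine gradient steps with a volumetric center. They store all gradients, and they ask for a method that decides dynamically how many to keep.

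Several of our tools are borrowed. The function $\psi$ below is due to Byrd and Nocedal [5]. Log-determinant potentials and the deletion of cuts with small leverage come from Vaidya [19], and a regularized form of them from Lee, Sidford and Wong [13]. Relation (3.4) resembles the equation for $\ell_1$ Lewis weights [7]. Deleted information is aggregated as in bundle methods [12], and the outer loop is an estimate sequence [18] in the form used in [8]. The main new step is to put only *differences* of subgradients into the matrix. They lie near $V$ even when the subgradients do not, and this keeps the memory bounded under acceleration.

## 3 A variationally derived VM matrix

A *model* consists of a quadratic function $q$ with Hessian $\omega I$, $\omega>0$, and of finitely many affine functions $t_j$, $j\in J$, with gradients $u_j\ne0$. It represents the function
$$M(z)=q(z)+\sum_{j\in J}[t_j(z)]^+ .$$
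Later, each $t_j$ will be a multiple of the difference of two linearizations of $f$, so $u_j$ will be a scaled vector $y$.

### 3.1 The variational problem

The ellipsoid $\{z+H^{1/2}d:|d|\le1\}$ stays on one side of the hyperplane $t_j=0$ exactly when $|u_j|_H\le|t_j(z)|$. We penalize the violation of these inequalities by means of
$$h(t,v)=[t]^++\frac{([v-|t|]^+)^2}{4v}=\max_{0\le\theta\le1}\big(\theta t+\theta(1-\theta)v\big),\qquad v>0. \tag{3.1}$$
The maximizer $\theta$ is the projection of $(v+t)/(2v)$ onto $[0,1]$. The function $h$ is nonnegative, convex, continuously differentiable and nondecreasing in $v$. Its partial derivatives are $\theta$ and $\theta(1-\theta)$, and
$$t/2+v/4\le h(t,v)\le[t]^++v/4. \tag{3.2}$$

With $\psi(X)=\operatorname{Tr}X-\ln\det X-N\ge0$, we minimize
$$F(z,H)=q(z)+\sum_{j\in J}h\big(t_j(z),|u_j|_H\big)+\tfrac12\psi(\omega H) \tag{3.3}$$
over $z\in\mathcal R^N$ and symmetric positive definite $H$. The minimum, denoted by $\Phi$, is attained because $q$ and $\psi$ have compact level sets.

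Let $(z,H)$ be a minimizer. Put $v_j=|u_j|_H$, let $\theta_j$ be the maximizer in (3.1) at $(t_j(z),v_j)$, and put $w_j=\theta_j(1-\theta_j)v_j$. Differentiating (3.3) gives
$$\nabla q(z)+\sum_j\theta_ju_j=0,\qquad H^{-1}=\omega I+\sum_jw_j\frac{u_ju_j^T}{v_j^2}. \tag{3.4}$$
With $Q=\omega H$ and the unit vectors $e_j=H^{1/2}u_j/v_j$, the second relation reads
$$Q+\sum_jw_je_je_j^T=I. \tag{3.5}$$
In particular, $0\le w_j<1$.

Every other pair has a unique representation
$$z'=z+H^{1/2}d,\qquad H'=H^{1/2}(I+D)^2H^{1/2}$$
with $D$ symmetric and $I+D\succ0$. Write $\varrho^2=|d|^2+\|D\|_F^2$ and
$$t_j'=t_j(z')=t_j(z)+v_je_j^Td,\qquad v_j'=|u_j|_{H'}=v_j|(I+D)e_j|.$$
The function $F$ is convex in $(d,D)$, because $v_j'$ is convex in $D$ and
$$\tfrac12\psi(\omega H')-\tfrac12\psi(\omega H)=\operatorname{Tr}QD+\tfrac12\operatorname{Tr}QD^2-\ln\det(I+D).$$

Let $\nu_j=h(t_j',v_j')-\theta_jt_j'-\theta_j(1-\theta_j)v_j'\ge0$. Since $v_j'\ge v_j(1+e_j^TDe_j)$, we have
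$$h(t_j',v_j')-h(t_j(z),v_j)\ge\theta_ju_j^TH^{1/2}d+w_je_j^TDe_j+\nu_j. \tag{3.6}$$
Summing over $j$ and using (3.4) and (3.5), we obtain
$$F(z',H')-\Phi\ge\tfrac12d^TQd+\operatorname{Tr}D-\ln\det(I+D)+\sum_j\nu_j. \tag{3.7}$$

The next lemma gives growth of $F$ in the metric of its own solution, with constants independent of $N$ and $|J|$. It also shows that the minimizer is unique.

**Lemma 3.1.** *We have $F(z',H')-\Phi\ge\varrho^2/9$ for $\varrho\le1/2$, and $F(z',H')-\Phi\ge\varrho/18$ for $\varrho\ge1/2$. Consequently,*
$$F(z',H')-\lambda\varrho\ge\Phi-\tfrac94\lambda^2\qquad\text{for all }(z',H')\text{ and }0\le\lambda\le1/18. \tag{3.8}$$

**Proof.** Let $\varrho\le1/2$. Fix $j$ with $w_j>0$ and omit this index. Then $0<\theta<1$ and $t(z)=(2\theta-1)v$. Put
$$\chi=\frac{t'+(1-2\theta)v'}{v}=e^Td+(1-2\theta)\Big(\frac{v'}v-1\Big).$$
From $|v'/v-1|\le|De|\le1/2$ we get $|\chi|\le1$ and $(e^Td)^2\le2\chi^2+2|De|^2$. The number $\theta'=\theta+\theta(1-\theta)\chi$ lies in $[0,1]$. Using it in (3.1) gives
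$$\nu\ge(\theta'-\theta)v\chi-(\theta'-\theta)^2v'=w\chi^2\Big(1-\theta(1-\theta)\frac{v'}v\Big)\ge\tfrac12w\chi^2 .$$
By (3.5), $\sum_jw_j|De_j|^2\le\|D\|_F^2$, and therefore
$$\varrho^2=d^TQd+\sum_jw_j(e_j^Td)^2+\|D\|_F^2\le d^TQd+4\sum_j\nu_j+3\|D\|_F^2 .$$
Since $x-\ln(1+x)\ge x^2/3$ for $|x|\le1/2$, we have $\operatorname{Tr}D-\ln\det(I+D)\ge\|D\|_F^2/3$. Now (3.7) gives the first bound. The second follows by convexity along the ray through $(d,D)$. Minimizing the two bounds minus $\lambda\varrho$ gives (3.8). □

**Lemma 3.2.** *For every $x$ we have $\Phi\le M(x)+E$, where*
$$E=\sum_{j\in J}\Big(\tfrac14+\tfrac12\ln\big(1+|u_j|^2/\omega\big)\Big). \tag{3.9}$$

**Proof.** Let $U$ have the columns $u_j$, and take $H'=(\omega I+UU^T)^{-1}$. Then $|u_j|_{H'}\le1$ and $\operatorname{Tr}\omega H'\le N$. Hadamard's inequality gives
$$\psi(\omega H')\le\ln\det(I+U^TU/\omega)\le\sum_j\ln(1+|u_j|^2/\omega).$$
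Now estimate $F(x,H')$ by (3.2). □

### 3.2 The number of significant vectors

The subspace $V$ enters the analysis only through the following lemma.

**Lemma 3.3.** *Let $\delta>0$, and suppose that $w_j>\delta$ and $\operatorname{dist}(u_j,V)^2\le8\delta^2\omega$ for all $j\in J$. Then $|J|\le2r/\delta$.*

**Proof.** Let $\Pi$ project onto $V^\perp$. The matrix $I-\omega H$ is at most $I$, and it is also at most $(H^{-1}-\omega I)/\omega$. We use the first bound on $V$ and the second on $V^\perp$. By (3.4) and (3.5),
$$\delta|J|\le\sum_jw_j=\operatorname{Tr}(I-\omega H)\le r+\sum_j\frac{w_j}{v_j^2}\,\frac{|\Pi u_j|^2}{\omega}.$$
Since $w_j/v_j^2=\theta_j^2(1-\theta_j)^2/w_j\le1/(16\delta)$, the last sum is at most $\delta|J|/2$. □

## 4 Insertion and deletion of difference vectors

### 4.1 Insertion

Let $(z,H)$ minimize $F$, and let a point $x$ and $\tau\in(0,1]$ be given. We evaluate $f$ at two points:
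$$\begin{aligned}
\xi&=(1-\tau)x+\tau z, & g&\in\partial f(\xi),\\
\xi_+&=(1-\tau)x+\tau z_+, & g_+&\in\partial f(\xi_+),\qquad z_+=z-\frac{Hg}{16|g|_H}.
\end{aligned} \tag{4.1}$$
We may assume that $g\ne0$, since otherwise $\xi$ is a minimizer. Let $\ell$ and $\ell_+$ be the corresponding linearizations of $f$ at $\xi$ and $\xi_+$, and put
$$y=g_+-g,\qquad\gamma=|g|_H+|y|_H,\qquad\varphi=\frac{f(\xi_+)-(1-\tau)f(x)}{\tau}.$$

*Insertion with weight $a>0$* means that we
$$\text{add }\ a\ell+\frac{a\mu}4|\cdot-\xi|^2\ \text{ to }q,\qquad\text{and store }\ t=\frac a2(\ell_+-\ell). \tag{4.2}$$
The gradient of $t$ is $u=ay/2$. If $y=0$, then $\ell_+=\ell$ and nothing is stored. A tilde marks the quantities of the new model; thus $\tilde\omega=\omega+a\mu/2$.

**Lemma 4.1.** *Let Assumption 2.1 hold and let $a\gamma\le1/72$. Then*

(a) $\tilde M\le M+af$,

(b) $\displaystyle\tilde\Phi\ge\Phi+a\varphi+\frac{a\gamma}{32}-\frac{|J|+1}2\ln\frac{\tilde\omega}{\omega}$,

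(c) $\operatorname{dist}(u,V)^2\le a\tau L+a^2\sigma^2$ *and* $|u|^2\le a\tau\Lambda+a^2\Gamma^2$.

**Proof.** (a) We have
$$\tilde M-M=\frac a2\max[\ell,\ell_+]+\frac a2\Big(\ell+\frac\mu2|\cdot-\xi|^2\Big)\le af.$$

(b) Put $\beta=g_+^T(z-z_+)$, so that $\beta\ge(|g|_H-|y|_H)/16$. Since $\ell_+$ is affine and $\ell_+(x)\le f(x)$, we have $\ell_+(z_+)\ge\varphi$. Hence $\ell_+(z)\ge\varphi+\beta$. In the same way, using $f(\xi)\ge f(\xi_+)+\tau\beta$,
$$\ell(z)\ge\frac{f(\xi)-(1-\tau)f(x)}\tau\ge\varphi+\beta .$$

First perform (4.2) without the quadratic term. By (3.2), the value $F(z',H')$ increases by at least
$$a\Big(\tfrac34\ell(z')+\tfrac14\ell_+(z')+\tfrac18|y|_{H'}\Big).$$
At $(z,H)$, the bracket is at least $\varphi+\beta+|y|_H/8\ge\varphi+\gamma/16$. At $(z',H')$, it is smaller by at most
$$|g+y/4|_H\,|d|+|y|_H\|D\|/8\le\gamma\varrho .$$
By (3.8) with $\lambda=a\gamma$, the minimum $\bar\Phi$ of this intermediate model satisfies
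$$\bar\Phi\ge\Phi+a\varphi+\frac{a\gamma}{16}-\frac94(a\gamma)^2\ge\Phi+a\varphi+\frac{a\gamma}{32}.$$

Now add the quadratic term, which is nonnegative. Let $(\tilde z,\tilde H)$ be the new minimizer and let $\mathcal U$ be the span of the stored vectors. By (3.4), $\tilde H$ leaves $\mathcal U$ invariant and equals $I/\tilde\omega$ on $\mathcal U^\perp$. Let $\bar H$ equal $\tilde H$ on $\mathcal U$ and $I/\omega$ on $\mathcal U^\perp$. The stored vectors have the same norms for $\bar H$ and $\tilde H$, and
$$\psi(\omega\bar H)\le\psi(\tilde\omega\tilde H)+\dim\mathcal U\cdot\ln(\tilde\omega/\omega).$$
Evaluating the intermediate model at $(\tilde z,\bar H)$ gives $\bar\Phi\le\tilde\Phi+\frac12(|J|+1)\ln(\tilde\omega/\omega)$.

(c) For $s=\xi_+-\xi$ we have $s^Ty\le\tau|y|_H/16\le\tau/a$. Multiply (1.1) by $a^2$. □

### 4.2 Deletion

*Deletion of $j\in J$* means that we remove $t_j$ from the stored functions and add $\theta_jt_j$ to $q$. In this way $q$ accumulates information from all discarded vectors.

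**Lemma 4.2.** *After deletion of $j$ we have $\tilde M\le M$ and $\tilde\Phi\ge\Phi+\ln(1-w_j)$.*

**Proof.** The first claim follows from $\theta_jt_j\le[t_j]^+$. For the deleted index, (3.6) is replaced by
$$\theta_jt_j'-h(t_j(z),v_j)=\theta_ju_j^TH^{1/2}d-w_j .$$
Put $Z=I-w_je_je_j^T\succ0$. The summation that led to (3.7) now gives
$$\begin{aligned}
\tilde F(z',H')-\Phi&\ge\operatorname{Tr}D-w_je_j^TDe_j-w_j-\ln\det(I+D)\\
&=\psi\big(Z^{1/2}(I+D)Z^{1/2}\big)+\ln\det Z\ \ge\ \ln(1-w_j).\qquad\square
\end{aligned}$$

Thus an insertion with $a\gamma=1/72$ gains the constant $1/2304$, while a deletion with $w_j\le1/5000$ loses less than $1/4608$. Lemma 3.3 shows that such a deletion is available whenever more than $10^4r$ vectors lying near $V$ are stored.

## 5 Implementation

The algorithm consists of *runs* with a parameter $T=1,2,4,\dots$. A run consists of *rounds* $k=0,1,\dots$. In round $k$, the total weight $\alpha_k=A_{k+1}-A_k$ is inserted, where
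$$A_k=\frac{k^2}{\varepsilon T}\quad(\mu=0),\qquad A_k=\frac{2T}{\mu R^2}\sinh^2\frac kT\quad(\mu>0). \tag{5.1}$$

**Algorithm 5.1**

*Data:* A point $x_0$, numbers $R,\varepsilon>0$ and $\mu\ge0$, an integer $m\ge0$, and $\delta=1/5000$.

*Step 1: Initiation.* Set $T:=1$.

*Step 2: New run.* Set $q:=T|\cdot-x_0|^2/(2R^2)$, $J:=\emptyset$ and $k:=0$.

*Step 3: New round.* Set $\tau:=\alpha_k/A_{k+1}$ and $\bar a:=\alpha_k$.

*Step 4: Evaluation.* Use the minimizer $(z,H)$ of (3.3) to compute (4.1) with $x=x_k$. If $g=0$, return $\xi$.

*Step 5: Insertion.* Set $a:=\min[\bar a,1/(72\gamma)]$, apply (4.2) and set $\bar a:=\bar a-a$.

*Step 6: Deletion.* Minimize (3.3). If some $w_j\le\delta$, delete one such $j$ and repeat Step 6.

*Step 7: Overflow test.* Compute $E$ by (3.9). If $|J|>\min[m,T]$, or if $\mu=0$ and $E>T$, set $T:=2T$ and go to Step 2.

*Step 8: End of round.* If $\bar a>0$, go to Step 4. Otherwise let $x_{k+1}$ be the point with the least function value among the points $\xi_+$ of this round, and set $k:=k+1$.

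*Step 9: Stopping test.* If $T/2+3k+E\le\varepsilon A_k$, return $x_k$. Otherwise go to Step 3.

The algorithm stores at most $m+1$ vectors $u_j$ and a fixed number of other vectors. Let $z_q$ minimize $q$. By (3.4), $z-z_q$ lies in the range of $U$, and $H=I/\omega$ on its orthogonal complement. Hence (3.3) reduces to a convex problem with $O((m+1)^2)$ unknowns, whose data are $\omega$, $U^TU$ and the numbers $t_j(z_q)$.

Each index is deleted at most once. On average, one evaluation therefore requires $O((m+1)N)$ operations with long vectors and at most one low-order problem, whose size is independent of $N$. We assume that these problems are solved exactly.

## 6 Global convergence

We call one execution of Steps 4–6 a *pass*.

**Lemma 6.1.** *Let Assumption 2.1 hold. Suppose that a run has made $i$ passes and has begun $\kappa$ rounds. Let $\Sigma$ be the sum of $a(\varphi-f^*)$ over these passes. Then*
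$$\frac{i}{4608}+\Sigma\le\frac T2+3\kappa+E. \tag{6.1}$$
*Moreover, $\Sigma\ge0$, and $\Sigma\ge A_\kappa(f(x_\kappa)-f^*)$ if the last round is complete.*

**Proof.** In round $k$ we have
$$\varphi-f^*=\frac{A_{k+1}(f(\xi_+)-f^*)-A_k(f(x_k)-f^*)}{\alpha_k}.$$
A complete round therefore contributes at least $A_{k+1}(f(x_{k+1})-f^*)-A_k(f(x_k)-f^*)$ to $\Sigma$. An incomplete round contributes at least $-A_k(f(x_k)-f^*)$. Since $A_0=0$, the claims about $\Sigma$ follow.

Let $A$ be the total weight inserted so far. Lemmas 4.1(a) and 4.2 give $M(x^*)\le T/2+Af^*$. By Lemma 3.2,
$$\Phi\le T/2+Af^*+E .$$

We now bound $\Phi$ from below; initially $\Phi=0$. All passes except the last one of each round have $a\gamma=1/72$. There are at most $i$ deletions, each costing less than $1/4608$. Before each insertion we have $|J|\le T$, by Step 7. Lemmas 4.1(b) and 4.2 thus give
$$\Phi\ge\Sigma+Af^*+\frac{i-\kappa}{2304}-\frac i{4608}-\frac{T+1}2\ln\frac{\omega}{\omega_0},\qquad\omega_0=\frac T{R^2}.$$
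For $\mu=0$ the logarithm vanishes. For $\mu>0$ we have $\omega\le\omega_0+\mu A_\kappa/2=\omega_0\cosh^2(\kappa/T)$, so the subtracted term is at most $2\kappa$. Comparing the two bounds on $\Phi$ gives (6.1). □

**Theorem 6.1.** *Let Assumption 2.1 hold with $10^4r\le m$. In each of the following cases, Algorithm 5.1 returns a point $x$ with $f(x)-f^*\le\varepsilon$ after $n$ evaluations.*

(a) *If $\mu=0$, then*
$$n\le C\Big(1+\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}+r\ln\Big(2+\frac{\Lambda R^2}\varepsilon+\frac{\Gamma R}\varepsilon\Big)\Big). \tag{6.2}$$

(b) *If $\mu>0$ and $\sigma=0$, then*
$$n\le C\Big(1+r+\sqrt{\frac L\mu}\Big)\ln\Omega,\qquad\Omega=2+\frac\Lambda\mu+\frac\Gamma{\mu R}+\frac{\mu R^2}\varepsilon. \tag{6.3}$$

*The algorithm does not use $V,L,\sigma,\Lambda,\Gamma$, so the bounds hold for all admissible choices of them simultaneously.*

**Proof.** A point returned in Step 4 is optimal. A point returned in Step 9 has the required accuracy by Lemma 6.1.

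Let $\omega_k$ be the value of $\omega$ at the start of round $k$. By Lemma 4.1(c), a vector $u$ created in this round satisfies
$$\frac{\operatorname{dist}(u,V)^2}{\omega}\le\frac{\alpha_k^2}{\omega_k}\Big(\frac L{A_{k+1}}+\sigma^2\Big),\qquad\frac{|u|^2}{\omega}\le\frac{\alpha_k^2}{\omega_k}\Big(\frac\Lambda{A_{k+1}}+\Gamma^2\Big). \tag{6.4}$$
These bounds remain true for the rest of the run, because $\omega$ never decreases.

(a) As long as the run passes Step 7, we have $E\le T$. The test in Step 9 is then satisfied at the latest for $k=4T$, where $\varepsilon A_k=16T$. Hence $\kappa\le4T$. Applying (6.1) to the last pass without overflow shows that every run has $O(T)$ passes.

For $k<4T$ we have $\alpha_k\le8/\varepsilon$, $\alpha_k^2/A_{k+1}\le4/(\varepsilon T)$ and $\omega=T/R^2$. Thus (6.4) gives
$$\frac{\operatorname{dist}(u,V)^2}\omega\le\frac{4LR^2}{\varepsilon T^2}+\frac{64\sigma^2R^2}{\varepsilon^2T},\qquad\frac{|u|^2}\omega\le\frac{4\Lambda R^2}\varepsilon+\frac{64\Gamma^2R^2}{\varepsilon^2}.$$
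Let $T$ exceed a sufficiently large absolute multiple of the bracket in (6.2). Then the first expression is at most $8\delta^2$. After Step 6, Lemma 3.3 gives $|J|\le10^4r\le\min[m,T]$, and the second expression gives $E\le T$. So this run does not overflow. Summing $O(T)$ over the runs up to the first such $T$ proves (6.2).

(b) Here $\omega_k=\omega_0\cosh^2(k/T)$ and $\sqrt{A_k}=\sqrt{2\omega_0/\mu}\,\sinh(k/T)$. Therefore
$$\frac{\alpha_k}{\sqrt{A_{k+1}}}\le2\big(\sqrt{A_{k+1}}-\sqrt{A_k}\big)\le\frac2T\sqrt{\frac{2\omega_0}\mu}\cosh\frac{k+1}T\le\frac{2e}T\sqrt{\frac{2\omega_k}\mu},$$
so $\alpha_k^2/(\omega_kA_{k+1})\le60/(\mu T^2)$. Also $A_\kappa\le Te^{2\kappa/T}/(2\mu R^2)$. By (6.4), all vectors created in the first $\kappa$ rounds satisfy
$$\frac{\operatorname{dist}(u,V)^2}\omega\le\frac{60L}{\mu T^2},\qquad\frac{|u|^2}\omega\le\frac{60\Lambda}\mu+\frac{30\Gamma^2}{\mu^2R^2}e^{2\kappa/T}. \tag{6.5}$$

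As long as the run passes Step 7, we have $|J|\le T$, and (6.5) gives $E\le\kappa+CT\ln\Omega$. The test in Step 9 is therefore satisfied as soon as
$$\frac12+\frac{4k}T+C\ln\Omega\le\frac2\Omega\sinh^2\frac kT .$$
This happens for some $k=O(T\ln\Omega)$. By (6.1), every run has $O(T\ln\Omega)$ passes.

If $T$ exceeds a sufficiently large absolute multiple of $1+r+\sqrt{L/\mu}$, then (6.5) and Lemma 3.3 give $|J|\le10^4r\le\min[m,T]$. So this run does not overflow, and summation over the runs proves (6.3). □

The second example of Section 2 now gives a limited-memory counterpart of the conjugate gradient bound. It needs no modulus of continuity for the Hessian.

**Corollary 6.1.** *Let $f$ be twice continuously differentiable with $0\prec\mu I\preceq\nabla^2f(x)\preceq\bar G$ for all $x$, and let $|x_0-x^*|\le R$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the unknown matrix $\bar G$. Then Algorithm 5.1 needs at most*
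$$C\min_{0\le r\le m/10^4,\ r<N}\Big(r+\sqrt{\lambda_{r+1}/\mu}\Big)\ln\Big(2+\frac{\lambda_1}\mu+\frac{\mu R^2}\varepsilon\Big)$$
*evaluations.*

## 7 Lower bounds

### 7.1 The number of evaluations

We use three classical lower bounds for deterministic methods. In sufficiently high dimension, with a minimizer at distance at most $R$:

1. convex functions with an $L$-Lipschitz gradient require $c\sqrt{LR^2/\varepsilon}-1$ evaluations [17];
2. convex $G$-Lipschitz functions require $cG^2R^2/\varepsilon^2-1$ evaluations [17].

On the cube $[-\rho,\rho]^r$:

3. convex functions that are $G$-Lipschitz in the maximum norm require $cr\ln(G\rho/\varepsilon)$ evaluations, if $G\rho/\varepsilon\ge C$ [3, 17].

**Proposition 7.1.** *Let $\mu=0$, $\Lambda=L$, $\Gamma\ge\sigma$ and $\Gamma R/\varepsilon\ge C(r+1)$, and let $N$ be sufficiently large. If a deterministic method reaches accuracy $\varepsilon$ in $n$ evaluations for all functions satisfying Assumption 2.1, then $n+1$ is at least $c$ times the bracket in (6.2).*

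**Proof.** The class contains the functions of bound 1, and those of bound 2 with $G=\sigma/2$.

For $r\ge1$, take a function $f$ as in bound 3 with $\rho=R/\sqrt r$ and $G=\Gamma/8$. At the cost of one evaluation we may assume $f(0)=0$. Define
$$\bar f(x)=tf(x/t)+3G\rho(t-1),\qquad t=\max[1,\|x\|_\infty/\rho].$$
The right side is jointly convex in $(x,t)$, and its slope in $t$ lies in $[G\rho,3G\rho]$. Hence $\bar f$ is a convex $4G$-Lipschitz extension of $f$. It satisfies $\bar f(x)\ge f(x/t)$, and one evaluation of $f$ gives one evaluation of $\bar f$. Regarded as a function of the first $r$ coordinates, $\bar f$ belongs to the class. This gives the lower bound $cr\ln(\Gamma R/\varepsilon)$, because $\Gamma R/\varepsilon\ge Cr$.

Finally, for $X=\sqrt{LR^2/\varepsilon}$ we have $r\ln(1+X)\le r\ln r+X$. So the term $\Lambda R^2/\varepsilon$ inside the logarithm in (6.2) is covered by the bounds already obtained. □

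### 7.2 The number of stored vectors

Let $x_0=0$. An *$m$-vector method* maintains subspaces $W_0=\{0\},W_1,W_2,\dots$ of dimension at most $m$. Its $i$-th evaluation is made at a point of $W_{i-1}$ and returns a subgradient $g_i$. It then chooses $W_i\subset W_{i-1}+\operatorname{span}\{g_i\}$. Its output lies in the last subspace.

These choices are otherwise unrestricted. They may be random, use any number of stored scalars, or even depend on full knowledge of $f$. With $m$ stored pairs and a scalar initial matrix, the methods of [6, 14, 20] are $O(m+1)$-vector methods, and so is Algorithm 5.1.

The function below combines a steep wall with a chain of affine pieces. This idea is due to Marsden, Sharan, Sidford and Valiant [16], who used it, as did [2], for lower bounds on memory measured in bits. Our model is narrower, but it allows a chain much longer than $r$ and yields the full factor $r/m$.

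**Lemma 7.1.** *For integers $r,K\ge1$ there is a matrix $P\in[-1,1]^{r\times K}$ in which every submatrix with at least $3r/4$ rows and at most $r/4$ columns has least singular value at least $\eta=1/(30Kr^2)$.*

**Proof.** Choose the entries independently and uniformly. Each such submatrix has norm at most $r$. If it violates the claim, then some vector $b$ of an $(\eta/r)$-net of the unit sphere has a product of modulus at most $2\eta$ with each of its rows.

Some entry of $b$ has modulus at least $1/\sqrt r$, so for one row this has probability at most $2\eta\sqrt r$. The net can be chosen with at most $(3r/\eta)^{r/4}$ points. There are at most $2^r$ row sets and $(2K)^{r/4}$ column sets. The probability of failure is therefore at most
$$2^r(2K)^{r/4}(3r/\eta)^{r/4}(2\eta\sqrt r)^{3r/4}=(768Kr^{5/2}\eta^2)^{r/4}<1.\qquad\square$$

**Theorem 7.1.** *Let $r,m\ge1$ and $K\ge4m$ be integers. There is a polyhedral function on $\mathcal R^{r+K}$ that satisfies Assumption 2.1 with*
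$$\mu=L=\Lambda=0,\qquad\sigma=2,\qquad\Gamma=500r^4K^3,\qquad R=\sqrt K,$$
*and on which every $m$-vector method needs more than $rK/(16m)$ evaluations to reach accuracy $1/4$. Here each evaluation returns the gradient of an active affine piece.*

**Proof.** Write $x=(x',x'')\in\mathcal R^r\times\mathcal R^K$. Let $p_1,\dots,p_K$ be the columns of $P$ from Lemma 7.1, put $G=250r^4K^3$, and define
$$f(x)=\max\big[G\|x'\|_\infty,\phi_1(x),\dots,\phi_K(x)\big],\qquad\phi_i(x)=|p_i^Tx'+x_i''-1|-\frac i{2K}.$$
The minimum $0$ is attained at $x'=0$, $x''=(1,\dots,1)$. With $\mathbf e_j$ denoting coordinate vectors, a returned subgradient is either a *wall vector* $\pm(G\mathbf e_j,0)$ or a *chain vector* $\pm(p_i,\mathbf e_i)$. Thus Assumption 2.1 holds with $V=\mathcal R^r\times\{0\}$.

(i) Suppose that the chain vectors returned so far have indices less than $i$. Then every available point has $x_j''=0$ for $j\ge i$.

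Suppose that an evaluation at such a point returns a chain vector with index $j\ge i$. Then $G\|x'\|_\infty\le\phi_j(x)\le1+r\|x'\|_\infty$. Hence
$$\|x'\|_\infty\le2/G,\qquad|p_l^Tx'|\le1/(8K)\quad\text{for all }l. \tag{7.1}$$
It follows that $\phi_i(x)>\phi_l(x)$ for $l>i$, so $j=i$. For $l<i$, the inequality $\phi_l(x)\le\phi_i(x)$ gives $|x_l''-1|\le1-1/(4K)$. Thus
$$1/(4K)\le x_l''\le2\quad(l<i),\qquad x_l''=0\quad(l\ge i). \tag{7.2}$$
So the chain vectors first appear in their natural order. Let $x^{(i)}$ be the point at which the $i$-th one first appears; it satisfies (7.1) and (7.2).

If $x_K''=0$ and $G\|x'\|_\infty\le1/4$, then $\phi_K(x)>1/4$. Hence all $K$ chain vectors must appear before accuracy $1/4$ is reached.

(ii) Put $k=2m$ and fix $i\le K-k$. Consider the evaluations from the one at $x^{(i)}$ up to, but excluding, the one at $x^{(i+k)}$. We claim that there are more than $r/4$ of them.

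Suppose not. Let $W$ be the subspace held just before these evaluations. Let $\mathcal S$ and $\mathcal J$ be the index sets of the chain and wall vectors that they return. Then $\mathcal S$ contains $\mathcal I=\{i,\dots,i+k-1\}$, and $k,|\mathcal S|,|\mathcal J|\le r/4$. Each of the points $x^{(i+1)},\dots,x^{(i+k)}$ has the form
$$x=w+\sum_{j\in\mathcal S}\beta_j(p_j,\mathbf e_j)+\sum_{j\in\mathcal J}\beta_j'(\mathbf e_j,0),\qquad w\in W .$$
For $j\in\mathcal I$ we have $w_j''=0$, so $\beta_j=x_j''$.

Restrict the first block of this equation to the rows outside $\mathcal J$. By Lemma 7.1, the resulting system for $\beta$ has a left inverse of norm at most $1/\eta$. Hence there is one matrix $Z$ with $\|Z\|\le1/\eta$ such that
$$x_{\mathcal I}''=Zx'-Zw'$$
for all $k$ points.

Let $X$ be the $k\times k$ matrix whose columns are these vectors $x''_{\mathcal I}$, with singular values $\varsigma_1\ge\dots\ge\varsigma_k$. The vectors $Zw'$ lie in a subspace of dimension at most $m$, so (7.1) gives
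$$\varsigma_{m+1}\le\frac{2\sqrt{kr}}{G\eta}.$$
By (7.2), $X$ is triangular, its diagonal entries are at least $1/(4K)$, and $\varsigma_1\le2k$. Therefore
$$(4K)^{-2m}\le\det X\le(2k)^m\varsigma_{m+1}^m,\qquad\text{that is,}\qquad\varsigma_{m+1}\ge\frac1{32kK^2}.$$
The two bounds imply $G\le64k^{3/2}r^{1/2}K^2/\eta\le240r^4K^3$, a contradiction.

(iii) The choices $i=1,1+k,1+2k,\dots$ give $\lfloor(K-1)/k\rfloor\ge K/(4m)$ disjoint groups of evaluations. Each has more than $r/4$ members. □

For this function $\sigma^2R^2/\varepsilon^2=64K$. If $K\ge r\ln r$, Algorithm 5.1 with memory $10^4r$ needs $O(K)$ evaluations, whereas an $m$-vector method needs more than $rK/(16m)$. Hence memory of order $r$ is both sufficient and necessary for (6.2) among these methods.

For $L=\sigma=0$, take $K=r\ge4m$ and let $V$ be the whole space, of dimension $2r$. The two counts become $O(r\ln r)$ and $r^2/(16m)$. In this subclass we therefore prove only that memory of order $r/\ln r$ is necessary.

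## 8 Conclusions

Minimizing the violation of inequalities given by difference vectors leads to a limited-memory VM method whose guarantee improves with its memory. Under (1.1), a number of stored vectors proportional to $r$ reduces the cost of $r$ unknown stiff or nonsmooth directions to the cost of an $r$-dimensional cutting-plane method, and acceleration is retained in the other directions. In the parameter ranges of Section 7, the number of evaluations is optimal up to a constant factor, and so is the memory among methods that combine stored vectors linearly.

The results are theoretical. The constants are large and have not been optimized, the low-order problems are assumed to be solved exactly, and no numerical experiments were made. The subspace $V$ must not depend on the point. We do not prove that (6.3) is optimal, nor that the factor $r/m$ in Theorem 7.1 can be attained for $m<r$.
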